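# The Cost of Unconditional Time Fairness in Online Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

An online knapsack algorithm satisfies *time-independent fairness* (TIF) if an item's admission probability depends only on its value density. Lechowicz et al. (2024) state that no nontrivial algorithm satisfies TIF even with perfect frequency predictions, and they weaken the definition for this reason. We determine where the impossibility actually begins.

The statement fails for single items: with perfect predictions, the optimal competitive ratio under TIF is exactly 2, as it is without fairness. It becomes true when fairness is required for every *set* of items. If sets of up to $t$ items must be treated independently of their arrival times, and weights lie in $[\epsilon/\Delta,\epsilon]$, the optimal ratio is $\Theta(\ln(2+\min\{t\epsilon,\Delta\}))$. The lower bound holds when all items have the same density and total demand is known to be twice the capacity. Its cause is that items of very different weights cannot share capacity, however small they are: $m$ distinct weights cost a factor of exactly $m$ as $\epsilon\to0$. The proof applies the Phragmén–Lindelöf principle to a polynomial that encodes the algorithm.

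## 1 Introduction

In the online knapsack problem (OKP), a provider admits or rejects sequentially arriving items subject to a capacity constraint. Competitive algorithms become more selective as the knapsack fills, so they favor early arrivals. Time-independent fairness forbids this for each individual item. A client who submits several items, however, may still be affected by timing.

**Example 1.1.** *A cloud server has room for 100 jobs and knows that 200 identical jobs will arrive. It flips a coin and serves either the first 100 or the last 100. Every job is served with probability $1/2$, so the policy satisfies TIF. Now consider a client who needs both of her two jobs to run. She succeeds with probability $1/2$ if they arrive in the same half, and never otherwise.*

Here the remedy is easy: serve a uniformly random set of 100 positions. The distribution of the admitted set is then independent of the arrival order, and no value is lost. In OKP, however, jobs have different weights, which are revealed only on arrival. This rarely matters when all weights are small compared to the capacity. We show that for time fairness it is the decisive obstacle.

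**Precursors to this work.** TIF was introduced for prophet inequalities by Arsenis & Kleinberg (2022). Lechowicz et al. (2024) carried it to OKP and asked whether side information, such as the frequency predictions of Im et al. (2021), makes it achievable. Their negative answer motivates their conditional relaxation, CTIF.

The closest work on sets of items is that of Aminian et al. (2026). They study contention resolution schemes whose output distribution is independent of the arrival order, and they point out that this removes timing incentives for groups of agents. For knapsack constraints they obtain a constant guarantee of $1/4$, in a Bayesian model where the items and weights are known in advance. Appendix A discusses further work and the origins of the techniques used here.

**Our contributions.** First, we show that TIF is achievable with frequency predictions, contrary to the impossibility theorem of Lechowicz et al. (2024, §3.1). With perfect predictions, the optimal ratio is 2 for arbitrary weights and $1+\epsilon+O(\epsilon^2)$ for weights at most $\epsilon$. The same lower bounds hold for unfair algorithms (Thm. 3.2).

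Second, we extend TIF to sets of $t$ items and determine the optimal ratio up to an absolute constant, for every $t$, weight range and prediction accuracy (Thm. 4.2). The lower bound is the main result of the paper. It implies that fairness for all sets forces an algorithm to reject everything, even when demand barely exceeds capacity (Cor. 4.3). For a fixed number of distinct small weights, we also find the sharp constant (Thm. 4.4).

## 2 Problem & Preliminaries

**Problem formulation.** The knapsack has capacity 1. An instance $\mathcal I$ is a finite sequence of items $(v_j,w_j)$, whose length is not announced. Item $j$ has *value density* $v_j/w_j\in[L,U]$ and must be irrevocably admitted or rejected on arrival. Algorithms may randomize, but they must respect the capacity with probability one.

**Competitive analysis.** The adversary is oblivious. An algorithm is $c$-competitive if $c\cdot\mathbb E[\mathsf{ALG}(\mathcal I)]\ge\mathsf{OPT}(\mathcal I)$ for every admissible instance.

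**Assumptions and additional notation.** Weights belong to a known set $\mathcal W\subseteq(0,1]$. Usually $\mathcal W=[\epsilon/\Delta,\epsilon]$, which is read as $(0,\epsilon]$ when $\Delta=\infty$.

Let $s_x$ be the total weight of items of density $x$. A *frequency prediction* lists the finitely many possible densities and gives bounds $0<\ell_x\le s_x\le u_x$ for each. As in Im et al. (2021) and Lechowicz et al. (2024), the admissible instances are those that respect the prediction. A prediction has *width* at most $\lambda\ge1$ if $u_x\le\lambda\ell_x$ for all $x$. It is *perfect* if $\lambda=1$.

**A fractional plan.** For $b\in(0,1]$, let
$$\mathsf{LP}(b)=\max\Big\{\sum_x xu_xy_x:\ \sum_xu_xy_x\le b,\ 0\le y_x\le1\Big\}.$$
The *$b$-plan* is the greedy optimal solution. It has a critical density $d$, with $y_x=1$ for $x>d$, $y_x=0$ for $x<d$, and $y_d=:q\in(0,1]$.

**Lemma 2.1.** *Let $y$ be the $b$-plan of a prediction of width at most $\lambda$. An algorithm that admits every item of density $x$ with probability at least $cy_x$ is $\lambda/(bc)$-competitive.*

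*Proof.* Its expected value is at least $c\sum_x xs_xy_x\ge c\,\mathsf{LP}(b)/\lambda$. By scaling, $\mathsf{LP}(b)\ge b\,\mathsf{LP}(1)\ge b\,\mathsf{OPT}(\mathcal I)$. ∎

## 3 Time Fairness

We first revisit fairness for single items and then extend it to sets. The full proof of Theorem 3.2 is in Appendix B.

### 3.1 Time-independent fairness (TIF)

**Definition 3.1** (Lechowicz et al., 2024). An algorithm satisfies *TIF* if, for each prediction, there is a function $p$ such that every item of density $x$ in every admissible instance is admitted with probability $p(x)$.

Let $\mathsf{CR}_1(\mathcal W,\lambda)$ be the infimum of the ratios that TIF algorithms can guarantee over all predictions of width at most $\lambda$.

**Theorem 3.2.** *Let $\epsilon\in(0,1]$ and $k=\lfloor1/\epsilon\rfloor$. Then*
$$\lambda\Big(1+\frac1k\Big)\ \le\ \mathsf{CR}_1((0,\epsilon],\lambda)\ \le\ \lambda\min\Big\{2,\frac1{1-\epsilon}\Big\}.$$
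*In particular, the ratio is exactly $2\lambda$ for $\epsilon>1/2$. When $\lambda=1$, the lower bound holds for all randomized online algorithms, fair or not.*

*Proof sketch.* Simulate a continuum of knapsacks indexed by $[0,\infty)$. Put an item of density $x$ into the leftmost set of measure $y_x$ among the knapsacks where it fits. Only knapsacks in $[0,2)$ are ever used, so following a uniformly random one of them admits the item with probability exactly $y_x/2$. The lower bounds use items slightly heavier than $1/(k+1)$.

The impossibility proof of Lechowicz et al. infers from a constant admission probability that one of several tiny items is admitted with high probability. This step fails when decisions are positively correlated. In the algorithm above, an initial run of tiny items of equal density is admitted together or not at all. Their theorem for algorithms with no side information is unaffected.

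### 3.2 Time-independent fairness for sets ($t$-TIF)

**Definition 3.3.** Let $t\in\{1,2,\dots,\infty\}$. A TIF algorithm satisfies *$t$-TIF* if, for each prediction, there is a function $F$ on multisets of value–weight pairs such that
$$\Pr[\text{all items of }S\text{ are admitted}]=F\big(\{(v_j,w_j):j\in S\}\big)$$
for every admissible instance and every set $S$ of at most $t$ of its items.

Thus 1-TIF is TIF. We write $\mathsf{CR}_t(\mathcal W,\lambda)$ for the optimal ratio under $t$-TIF. The added condition says exactly that arrival times do not matter.

**Observation 3.4.** *Such an $F$ exists if and only if reordering an instance never changes the joint distribution of the decisions on any set of at most $t$ items.*

*Proof.* Given $F$, inclusion–exclusion determines these distributions. Conversely, move $S$ to the front of the instance in sorted order. The algorithm then decides on $S$ having seen only $S$ and the prediction. ∎

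## 4 Online Fair Algorithms and Their Limits

We start with a baseline, prove that its loss is unavoidable (§4.1), and then give a matching algorithm for finite $t$ (§4.2). Full proofs are in Appendix C.

**Baseline algorithm.** Suppose a class of items has at most $n$ members. The *$(n,\pi)$-lottery* draws an integer in $\{\lfloor\pi n\rfloor,\lceil\pi n\rceil\}$ with mean $\pi n$, and then a uniformly random subset of $[n]$ of that size. It admits the $j$th member of the class if $j$ is in the subset. Each member is admitted with probability $\pi$, and the probability for a set of members depends only on its size.

The baseline admits all items above the critical density. At the critical density, it picks one weight from $\mathcal W$ uniformly at random and runs a lottery on the items of that weight.

**Proposition 4.1.** *If $\mathcal W\subseteq(0,\epsilon]$ has $m$ elements and $\epsilon<1$, then $\mathsf{CR}_\infty(\mathcal W,\lambda)\le\lambda m/(1-\epsilon)$.*

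### 4.1 Different weights cannot share capacity

Ignoring all but one weight looks wasteful, and by Theorem 3.2 it is unnecessary under TIF. For sets of items, a loss of this order is necessary.

**Theorem 4.2.** *Let $t\in\{1,2,\dots,\infty\}$, $\epsilon\in(0,1]$, $\Delta\in[1,\infty]$ and $\lambda\ge1$. Put $\Lambda=\max\{1,\min\{t\epsilon,\Delta\}\}$. Then*
$$\mathsf{CR}_t([\epsilon/\Delta,\epsilon],\lambda)=\Theta\big(\lambda(1+\ln\Lambda)\big),$$
*with absolute constants. The lower bound holds even when $L=U$.*

**Corollary 4.3.** *Let $\mathcal W=(0,\epsilon]$ for any $\epsilon>0$. Suppose all items have the same density and their total weight is known to equal $W>1$. Then every $\infty$-TIF algorithm rejects all items with probability one.*

**Theorem 4.4.** *For all $m\ge1$, $\epsilon\in(0,1)$ and $\lambda\ge1$,*
$$\lambda m\ \le\sup_{\mathcal W\subseteq(0,\epsilon],\ |\mathcal W|=m}\mathsf{CR}_\infty(\mathcal W,\lambda)\ \le\ \frac{\lambda m}{1-\epsilon}.$$

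*Proof sketch of the lower bounds.* Fix $m$ weights $w_1,\dots,w_m$. Fairness lets us encode the algorithm's behavior on all instances in one polynomial $G(z_1,\dots,z_m)$. Its linear coefficients give the admission probabilities. The capacity bounds its weighted degree by 1. Finally, $G$ is bounded on a product of discs for every way of dividing the demand among the weights.

We restrict $G$ to a holomorphic curve $z_i(\zeta)\propto\varphi(w_i\zeta)/w_i$ defined on the right half-plane. At the boundary point $\mathrm is$, the curve needs substantial demand only from weights near $1/|s|$. The same demand therefore serves all $m$ weights, each on its own stretch of the boundary. At a point on the real axis, all $m$ admission probabilities contribute at once. The Phragmén–Lindelöf principle then bounds their sum independently of $m$.

### 4.2 Limited independence helps

For finite $t$, all items much lighter than $1/t$ can share the knapsack. The next lemma makes their decisions $t$-wise independent while keeping a deterministic bound on the load.

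**Lemma 4.5.** *For each $\delta\in(0,1]$ there is a constant $A_\delta\ge1$ with the following property. For all finite $t$, $\pi\in(0,1]$ and $\omega>0$, there is an online rule for items of weight at most $\omega$ whose decisions are $t$-wise independent $\mathrm{Bernoulli}(\pi)$ variables. On items of total weight $s$, it always admits weight at most $(1+\delta)\pi s+A_\delta t\omega$.*

The upper bound in Theorem 4.2 chooses at random between this rule for the light items and a lottery for each dyadic class of heavier items. The lemma also shows that fairness for sets is asymptotically free when $t$ is much smaller than $1/\epsilon$.

**Theorem 4.6.** *As $t\epsilon\to0$, we have $\mathsf{CR}_t((0,\epsilon],\lambda)\to\lambda$.*

## 5 Conclusion

Perfect frequency predictions make time fairness for single items essentially free. Fairness for sets remains nearly free while $t\ll1/\epsilon$. Beyond that point its cost grows logarithmically, and in the limit only the trivial algorithm remains.

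Three questions are left open. The first is the leading constant in Theorem 4.2. The second is the $O(\epsilon^2)$ gap in Theorem 3.2. The third concerns approximation. Our lower bounds use exact fairness, as in Definition 3.1, together with a hard capacity. For small weights, independent sampling at a reduced rate overflows only rarely, so it would be interesting to find how small a fairness error can be before the logarithmic cost appears.

## A Related Work

Without predictions, the optimal ratio for OKP with small weights is $1+\ln(U/L)$ (Zhou et al., 2008). That logarithm comes from uncertainty about densities, whereas the one in Theorem 4.2 arises when $L=U$. Im et al. (2021) and Daneshvaramoli et al. (2025) study predictions for OKP without fairness constraints. Jiang et al. (2022) give every item the same service guarantee in a Bayesian knapsack model, without constraining joint distributions.

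Several tools below are borrowed:

- The factor-2 rounding is preemptive list scheduling with one resource. Its analysis is the classical one (Garey & Graham, 1975; Johannes, 2006), included for completeness.
- The random arc is a form of systematic sampling (Madow, 1949).
- The lower bound for unfair algorithms adapts the complementary-item construction of Böckenhauer et al. (2014).
- Obtaining limited independence by matching moments of the number of ones is standard; see Benjamini et al. (2012).
- Restricting a polynomial to a holomorphic curve is a standard route to Bernstein-type inequalities.

To our knowledge, the encoding of a fair algorithm as a bounded polynomial, the curve in Lemma C.2, and the resulting lower bounds are new.

## B Proofs for Section 3

**Proof of Theorem 3.2.**

*The upper bound $2\lambda$.* Let $y$ be the 1-plan. Maintain a virtual knapsack for each $\sigma\in[0,\infty)$. Put each arriving item of density $x$ into the leftmost set of measure $y_x$ among the knapsacks where it fits. All sets involved are finite unions of half-open intervals, and the nonempty knapsacks form an interval $[0,T)$. The integral of the final loads is $\sum_xs_xy_x\le1$.

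If $\sigma<\sigma'$ have final loads summing to at most 1, then every item in $\sigma'$ is also in $\sigma$, because it fitted into $\sigma$ on arrival.

Suppose $T>2$. Let $\sigma_0$ have the smallest positive load $a$. Since $aT\le1$, we have $a<1/2$. Every nonempty knapsack of load at most $1-a$ contains all items of $\sigma_0$. For knapsacks left of $\sigma_0$, this is the preceding observation. For those to its right, their contents are a subset of those of $\sigma_0$, and equality follows from the minimality of $a$.

These knapsacks share an item, so they have measure at most 1. The integral of the loads is then at least $a+(T-1)(1-a)>1$, a contradiction. Hence $T\le2$.

Draw $\sigma$ uniformly from $[0,2)$ at the start and follow that knapsack. Then $p(x)=y_x/2$, and Lemma 2.1 applies.

*The upper bound $\lambda/(1-\epsilon)$.* Use the $(1-\epsilon)$-plan. Admit all densities above $d$ and reject all densities below $d$. Lay the items of density $d$ end to end on a circle of circumference $u_d$. Admit those whose starting points lie in a uniformly random arc of length $qu_d$, drawn in advance. They weigh at most $qu_d+\epsilon$, so the solution is feasible. Here $p(x)=y_x$, and Lemma 2.1 applies.

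*The lower bound under TIF.* Use a single density, normalized to 1. Put $\eta=1/(k+1)<\epsilon$, and fix $0<\delta<\min\{\eta,\epsilon-\eta\}$. Predict $u=n(\eta+\delta)$ and $\ell=u/\lambda$, with $n$ large enough that $\ell\ge1$.

Among $n$ items of weight $\eta+\delta$, at most $k$ fit, so $p\le k/n$. Now take an instance of total weight $\ell$ that contains $k+1$ items of weight $\eta$. Its optimum is 1, while the algorithm obtains $p\ell\le k(\eta+\delta)/\lambda$. Let $\delta\to0$.

*The lower bound without fairness.* Put $\delta_i=\delta/(2(k+1)^i)$. Batch $i$ consists of $k$ items of weight $\eta+\delta_i$. For $j\in[N]$, the instance $\mathcal I_j$ consists of batches $1,\dots,j$, then one item of weight $\eta-k\delta_j$, then padding items with weights in $[\eta+\delta/2,\eta+\delta]$. Every sufficiently large number is a sum of such weights, so all $N$ instances can be given the same total weight.

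Batch $j$ and the item after it fill the knapsack exactly. Every other item weighs more than $\eta+k\delta_j$, so no other set of $k+1$ items fits.

To obtain this set, the algorithm must make its first admission at the first item of batch $j$. This event is the same on $\mathcal I_j$ as on $\mathcal I_N$, where the $N$ events are disjoint. For some $j$ it therefore has probability at most $1/N$. Then $\mathbb E[\mathsf{ALG}(\mathcal I_j)]\le k(\eta+\delta)+1/N$. Let $N\to\infty$ and $\delta\to0$. ∎

## C Proofs for Section 4

### C.1 The polynomial of a fair algorithm

In §C.1–C.3 there is a single density, normalized to 1, and the prediction has upper bound $u=W>1$. Fix weights $w_1>\dots>w_m$ in $\mathcal W$ such that:

1. $w_{i+1}\le w_i/2$ for all $i<m$;
2. $t\ge1/w_m$;
3. every list of items with these weights and total weight at most $W$ is a prefix of an admissible instance.

Fix a $t$-TIF algorithm with admission probability $p$. For $n\in\mathbb Z_{\ge0}^m$, write $n\cdot w=\sum_in_iw_i$.

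A set with $n_i$ items of weight $w_i$ and $n\cdot w\le1$ has at most $t$ items. It is therefore admitted in full with a probability $F(n)$ that depends only on $n$. Put $F(n)=0$ when $n\cdot w>1$. Then $F(n)$ is the correct probability for *every* set in every list as in condition 3. Also $F(0)=1$, and $F(e_i)=p$ for each unit vector $e_i$. Define
$$G(z)=\sum_{n\cdot w\le1}F(n)\prod_{i=1}^m\frac{(-z_i)^{n_i}}{n_i!}.$$

For $r\ge0$, let $D(r)=\{z\in\mathbb C:|z-r|\le r\}$. These discs increase with $r$ and satisfy $D(r)+D(r')=D(r+r')$. For $z\ne0$ and $r>0$, we have $z\in D(r)$ if and only if $\operatorname{Re}(1/z)\ge1/(2r)$.

**Lemma C.1.** *Suppose $\mu_i\ge0$ and $z_i\in D(\mu_i)$ for all $i$.*

*(a) If $w_1\le(W-1)/2$ and $\mu\cdot w\le(W-1)/16$, then $|G(z)|\le2$.*

*(b) Fix the weights and $\delta\in(0,1)$. If $\mu\cdot w\le(1-\delta)W$, then $|G(z)|\le1+o(1)$ as $W\to\infty$, uniformly over $z$, $\mu$ and the algorithm.*

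*Proof.* Put $\xi_i=z_i/\mu_i$, with $\xi_i=0$ if $\mu_i=0$. Then $|1-\xi_i|\le1$ and $|\xi_i|\le2$. For $N\in\mathbb Z_{\ge0}^m$, let
$$Q_N=\sum_nF(n)\prod_i\binom{N_i}{n_i}(-\xi_i)^{n_i}.$$
If the $N_i$ are independent Poisson variables with means $\mu_i$, then $\mathbb E\binom{N_i}{n_i}=\mu_i^{n_i}/n_i!$. Hence $G(z)=\mathbb E\,Q_N$.

Suppose $N\cdot w\le W$. Run the algorithm on a list with $N_i$ items of weight $w_i$. Let $X_j$ indicate that item $j$ is admitted, and let $i(j)$ be the index of its weight. Expanding the product shows that
$$Q_N=\mathbb E\prod_j\big(1-\xi_{i(j)}X_j\big),\qquad\text{so}\qquad|Q_N|\le1.\tag{1}$$

*(b)* For all $N$, the quantity $|Q_N|$ is bounded by a polynomial in $N$ that depends only on the weights. Since $\mu_i\le W/w_m$, the second moment $\mathbb E|Q_N|^2$ grows at most polynomially in $W$. For $\theta>0$, Markov's inequality and $w_i\le1$ give
$$\Pr[N\cdot w>W]\le\exp\big((e^\theta-1)(1-\delta)W-\theta W\big).$$
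This is exponentially small in $W$ for a small fixed $\theta$. By Cauchy–Schwarz, the event $N\cdot w>W$ contributes $o(1)$ to $\mathbb E|Q_N|$. By (1), its complement contributes at most 1.

*(a)* Given $N$, let $h\in\{0,\dots,m\}$ be the smallest index with $\sum_{i>h}N_iw_i\le W-1$. We claim that
$$|Q_N|\le3^{N_1+\dots+N_h}.\tag{2}$$
Fix $n_1,\dots,n_h$ and consider the inner sum
$$\sum_{n_{h+1},\dots,n_m}F(n)\prod_{i>h}\binom{N_i}{n_i}(-\xi_i)^{n_i}.$$
It vanishes if $\sum_{i\le h}n_iw_i>1$. Otherwise, form a list consisting of a set $S$ with $n_i$ items of weight $w_i$ for each $i\le h$, followed by $N_i$ items of weight $w_i$ for each $i>h$. This list weighs at most $W$, and the inner sum equals
$$\mathbb E\Big[\prod_{j\in S}X_j\prod_{j\notin S}\big(1-\xi_{i(j)}X_j\big)\Big].$$
Its modulus is at most 1. Summing over $n_1,\dots,n_h$ gives $|Q_N|\le\prod_{i\le h}(1+|\xi_i|)^{N_i}$, which proves (2).

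If $h\ge1$, minimality gives $\sum_{i\ge h}N_iw_i>W-1$. So for every $N$,
$$|Q_N|\le1+\sum_{h=1}^m3^{N_1+\dots+N_h}\exp\Big(\frac{\sum_{i\ge h}N_iw_i-(W-1)}{w_h}\Big).$$
The expectation of the $h$th summand is
$$\exp\Big(2\sum_{i<h}\mu_i+(3e-1)\mu_h+\sum_{i>h}(e^{w_i/w_h}-1)\mu_i-\frac{W-1}{w_h}\Big).$$
The coefficient of each $\mu_i$ is at most $8w_i/w_h$. The expectation is therefore at most $\exp(-(W-1)/(2w_h))\le\exp(-2^{h-1})$. These bounds sum to less than 1. ∎

### C.2 A curve that visits one scale at a time

For $\beta\in(0,1/2)$, define
$$\varphi(\zeta)=\underbrace{\big(1-e^{(1-\beta)\zeta}\big)\Big(\frac{\sinh(\beta\zeta/2)}{\beta\zeta/2}\Big)^2}_{\varphi_0(\zeta)}+\underbrace{\frac{\beta\zeta}{(1+\sqrt\zeta)^3}}_{\varphi_1(\zeta)},$$
using the principal square root. This function is holomorphic for $\operatorname{Re}\zeta>0$ and continuous for $\operatorname{Re}\zeta\ge0$, with $\varphi(0)=0$.

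**Lemma C.2.** *There is a constant $C_\beta$ such that, with $r(s)=\min\{1+\beta,\ C_\beta\sqrt s,\ C_\beta/\sqrt s\}$ and $r(0)=0$:*

*(i) $|\varphi(\zeta)|\le3e^{\operatorname{Re}\zeta}$ for $\operatorname{Re}\zeta\ge0$;*

*(ii) $\varphi(x)\le-(1-2\beta)x$ for real $x>0$;*

*(iii) $\varphi(\mathrm is)\in D(r(|s|))$ for real $s$.*

*Proof.* (i) Since $\sinh(a)/a=\int_0^1\cosh(ay)\,dy$, its modulus is at most $e^{|\operatorname{Re}a|}$. Hence $|\varphi_0|\le2e^{\operatorname{Re}\zeta}$. Also $|1+\sqrt\zeta|\ge\max\{1,|\sqrt\zeta|\}$, so $|\varphi_1|\le\beta$.

(ii) We have $\varphi_0(x)\le-(1-\beta)x$ and $\varphi_1(x)\le\beta x$.

(iii) By conjugation, assume $s>0$. We have $\varphi_0(\mathrm is)=\sigma(1-e^{\mathrm i(1-\beta)s})$, where
$$\sigma=\Big(\frac{\sin(\beta s/2)}{\beta s/2}\Big)^2\le\min\Big\{1,\frac4{\beta^2s^2}\Big\}\le\sqrt{\frac2{\beta s}}.$$
Thus $\varphi_0(\mathrm is)\in D(\sigma)$ and $|\varphi_0(\mathrm is)|\le s$.

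Next, $\beta/\varphi_1(\zeta)=\zeta^{-1}+3\zeta^{-1/2}+3+\zeta^{1/2}$. At $\zeta=\mathrm is$, its real part is
$$\rho=\frac3{\sqrt{2s}}+3+\sqrt{\frac s2}.$$
So $\varphi_1(\mathrm is)\in D(\beta/(2\rho))$, and therefore $\varphi(\mathrm is)\in D(\sigma+\beta/(2\rho))$. This radius is at most $1+\beta$. For large $C_\beta$ it is also at most $C_\beta/\sqrt s$ for all $s$, and at most $C_\beta\sqrt s$ for $s\ge1$.

For $s\le1$, we have $|\varphi_1(\mathrm is)|\ge\beta s/8$. At $\zeta=\mathrm is$, it follows that $|\varphi|\le(1+8/\beta)|\varphi_1|$. Moreover, $\operatorname{Re}\varphi\ge\operatorname{Re}\varphi_1=|\varphi_1|^2\rho/\beta>0$. Hence
$$\operatorname{Re}\frac1{\varphi(\mathrm is)}\ge\frac{\rho}{\beta(1+8/\beta)^2}\ge\frac1{2C_\beta\sqrt s}$$
for large $C_\beta$. This gives $\varphi(\mathrm is)\in D(C_\beta\sqrt s)$. ∎

We use the following case of the Phragmén–Lindelöf principle (Conway, 1978, Ch. VI, §4). *Let $H$ be bounded and continuous on $\operatorname{Re}\zeta\ge0$ and holomorphic in its interior. If $|H|\le B$ on the imaginary axis, then $|H|\le B$ on the whole half-plane.*

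**Proposition C.3.** *Let $K=\sup_{s>0}\sum_{i=1}^mr(w_is)$.*

*(a) If $w_1\le(W-1)/2$, then $(1-2\beta)\,mp\le72K/(W-1)$.*

*(b) For fixed weights and $\beta$, we have $(1-2\beta)\,mpW\le K+o(1)$ as $W\to\infty$.*

*Proof.* For $M>0$, set
$$z_i(\zeta)=\frac{M\varphi(w_i\zeta)}{w_i},\qquad H(\zeta)=e^{-\zeta}\,G(z(\zeta)).$$
By Lemma C.2(i), the monomial of $G$ indexed by $n$ has modulus at most a constant times $e^{(n\cdot w)\operatorname{Re}\zeta}$. There are finitely many monomials, and all satisfy $n\cdot w\le1$. Hence $H$ is bounded on the half-plane.

By Lemma C.2(iii), $z_i(\mathrm is)\in D(\mu_i)$ with $\mu_i=Mr(w_i|s|)/w_i$, and $\mu\cdot w\le MK$. Suppose Lemma C.1 gives $|G|\le B$ at all these points. The Phragmén–Lindelöf principle then gives $|H(\tau)|\le B$ for all real $\tau>0$.

By Lemma C.2(ii), $-z_i(\tau)\ge(1-2\beta)M\tau>0$. Every term of $G(z(\tau))$ is therefore nonnegative. Keeping only the constant and linear terms gives
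$$1+(1-2\beta)M\tau\,mp\le Be^\tau.\tag{3}$$

For (a), take $M=(W-1)/(16K)$, $B=2$ and $\tau=1$, and use $16(2e-1)<72$.

For (b), take $M=(1-\delta)W/K$ and $B=1+o(1)$. Then (3) gives
$$\limsup_{W\to\infty}\,(1-2\beta)\,mpW\le\frac K{1-\delta}\cdot\frac{e^\tau-1}\tau.$$
Let $\tau\to0$ and $\delta\to0$. ∎

### C.3 The lower bounds

By condition 1, the terms of $\sum_i r(w_is)$ with $w_is\le1$, and those with $w_is>1$, are each dominated by a geometric series. Hence, whatever the value of $m$,
$$K\le\frac{2C_\beta}{1-2^{-1/2}}<7C_\beta.$$
Taking $\beta=1/4$ in Proposition C.3(a) gives an absolute constant $C$ such that
$$p\le\frac C{m(W-1)}\qquad\text{whenever }w_1\le\frac{W-1}2.\tag{4}$$

**Proof of Theorem 4.2 (lower bound).** We first show that the ratio is always at least $\lambda$. Use only items of weight $\epsilon$, and let $k=\lfloor1/\epsilon\rfloor$. Predict $\ell=n\epsilon$ and $u=\lfloor\lambda n\rfloor\epsilon$, where $n\ge k$. The instance with $\lfloor\lambda n\rfloor$ items forces $p\le k/\lfloor\lambda n\rfloor$. The instance with $n$ items then has ratio at least $\lfloor\lambda n\rfloor/n$, which tends to $\lambda$. This settles the case $\Lambda<4$.

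Now let $\Lambda\ge4$. Predict $\ell=2$ and $u=W=\lfloor2\lambda\rfloor$, so that $W-1\ge\max\{1,\lambda/2\}$. As weights, take the powers of two in
$$\big[\max\{\epsilon/\Delta,\,1/t\},\ \min\{\epsilon,\,1/2\}\big].$$
There are $m\ge\lfloor\log_2\Lambda\rfloor-1\ge1$ of them. If $\Lambda=\infty$, take any finite number $m$ of them, and let $m\to\infty$ at the end.

Conditions 1 and 2 are immediate. Condition 3 holds because any list can be padded to weight $W$ with items of weight $w_m$. Also $w_1\le1/2\le(W-1)/2$, so (4) applies.

On the instance with $2/w_m$ items of weight $w_m$, the optimum is 1 and the algorithm obtains $2p$. The ratio is thus at least $m\lambda/(4C)$. ∎

**Proof of Corollary 4.3.** Take $w_i=2^{-i}\min\{\epsilon,W-1\}$ for $i\in[m]$. Conditions 1–3 hold, since $t=\infty$ and arbitrarily small padding items are allowed. Letting $m\to\infty$ in (4) gives $p=0$. ∎

**Proof of Theorem 4.4.** The upper bound is Proposition 4.1. For the lower bound, take $w_i=R^{-i}$ for an integer $R\ge\max\{2,1/\epsilon\}$. For any $s$, at most one $w_is$ lies in $(R^{-1/2},R^{1/2}]$. Therefore
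$$K\le1+\beta+\frac{2C_\beta R^{-1/4}}{1-R^{-1/2}}.$$
Predict $u=W$ and $\ell=\lceil W/\lambda\rceil$ for a large integer $W$. Conditions 1–3 hold as before. On the instance of total weight $\ell$ made of items of weight $w_m$, the ratio is $1/(p\ell)$. Letting $W\to\infty$ in Proposition C.3(b) gives
$$\mathsf{CR}_\infty(\{w_1,\dots,w_m\},\lambda)\ge(1-2\beta)\lambda m/K.$$
Let $R\to\infty$ and then $\beta\to0$. ∎

### C.4 The upper bounds

**Proof of Proposition 4.1.** Use the $(1-\epsilon)$-plan, and admit all densities above $d$. Draw $w$ uniformly from $\mathcal W$. Run the $(\lfloor u_d/w\rfloor,q)$-lottery on the items of density $d$ and weight $w$, and reject all remaining items.

The lottery admits weight at most $qu_d+\epsilon$, so the solution is feasible. For each choice of $w$, the admission probability of a set depends only on its values and weights, and averaging preserves this. We have $p(x)=1$ for $x>d$, $p(d)=q/m$, and $p(x)=0$ for $x<d$. Apply Lemma 2.1. ∎

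**Proof of Lemma 4.5.** The case $\pi=1$ is trivial, so let $\pi<1$. Put $\gamma=\delta/5$. The constants $c_0,c_1,c_2$ below depend only on $\gamma$.

*Step 1: for every $n$, there are $n$ bits, $t$-wise independent with mean $\pi$, of which at most $(1+\gamma)\pi n+c_1t$ equal one.*

Let $f$ be the probability mass function of $\mathrm{Bin}(n,\pi)$, and let $a=\lceil(1+\gamma)\pi n\rceil$. Let $Y=c_0t$, for a positive integer $c_0$ chosen below, and put $c_1=c_0+1$. If $a+Y\ge n$, independent bits suffice. Otherwise, for $a\le x<n$,
$$\frac{f(x+1)}{f(x)}=\frac{(n-x)\pi}{(x+1)(1-\pi)}\le\frac{\pi n}{x+1}\le\frac1{1+\gamma}.$$
Let $L_0,\dots,L_t$ be the Lagrange basis polynomials for the nodes $0,\dots,t$. For integers $y>t$,
$$|L_i(y)|\le\binom ti\binom yt\le(4/\gamma)^t(1+\gamma/2)^y.$$
With $\varrho=(1+\gamma/2)/(1+\gamma)<1$, it follows that
$$\sum_{y>Y}\frac{f(a+y)}{f(a+i)}\,|L_i(y)|\le\frac1{1-\varrho}\Big(\frac{4(1+\gamma)\varrho^{c_0}}\gamma\Big)^t\le1.\tag{5}$$
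Here $c_0$ is chosen so that the quantity in parentheses is at most $1-\varrho$.

Define $f'$ from $f$ by deleting all mass above $a+Y$ and adding $\sum_{y>Y}f(a+y)L_i(y)$ at $a+i$, for each $0\le i\le t$. By (5), $f'\ge0$. By Lagrange interpolation, every polynomial of degree at most $t$ has the same sum against $f'$ as against $f$. In particular, $f'$ is a probability distribution.

Draw $Z\sim f'$ and set a uniformly random $Z$-subset of the bits to one. Any $j\le t$ given bits are all one with probability $\mathbb E\binom Zj/\binom nj=\pi^j$, which is $t$-wise independence. Finally, $Z\le a+Y\le(1+\gamma)\pi n+c_1t$.

*Step 2: an infinite sequence.* Concatenate independent blocks from Step 1, each of length $n=\lceil c_1t/(\gamma\pi)\rceil$. The resulting sequence is $t$-wise independent. Each block has at most $(1+2\gamma)\pi n$ ones. The number of ones among the first $N$ bits is thus at most
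$$(1+2\gamma)\pi(N+n)\le(1+2\gamma)\pi N+c_2t.$$

*Step 3: weights.* Put $\omega_i=\omega(1+\gamma)^{-i}$ for $i\ge0$. Give each weight class $(\omega_{i+1},\omega_i]$ its own independent sequence from Step 2. Admit the $j$th item of a class if the $j$th bit of its sequence is one. The decisions are $t$-wise independent. If class $i$ has $N_i$ items, the admitted weight is at most
$$\sum_{i\ge0}\omega_i\big[(1+2\gamma)\pi N_i+c_2t\big]\le(1+\gamma)(1+2\gamma)\pi s+\frac{c_2(1+\gamma)}\gamma\,t\omega.$$
Since $(1+\gamma)(1+2\gamma)\le1+\delta$, the lemma follows. ∎

**Proof of Theorem 4.2 (upper bound).** We may assume $\Lambda<\infty$. Use the 1-plan. Put $W=\max\{1,u_d\}$ and $\pi=1/(4W)$. Since $q\le1$ and $qu_d\le1$, we have $\pi\ge q/4$.

Call an item of density $d$ *light* if its weight is at most $1/(2A_1t)$, and *heavy* otherwise. When $t=\infty$, there are no light items. Divide the heavy items into classes with weights in $(\omega/2,\omega]$, where $\omega=\epsilon2^{-i}$ and $i\ge0$. At most $1+\log_2(2A_1\Lambda)$ such classes are possible.

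The algorithm chooses uniformly among the following $J=O(1+\ln\Lambda)$ modes, and rejects every item that the chosen mode does not cover.

- *Admit all items of density above $d$.* Their total weight is at most 1.
- *Apply Lemma 4.5 to the light items,* with $\delta=1$ and probability $\pi$. The admitted weight is at most $2\pi W+1/2=1$. This mode is omitted if $t=\infty$.
- *Run the $(\lfloor2W/\omega\rfloor,\pi)$-lottery on one heavy class $(\omega/2,\omega]$.* There is one such mode per class. It admits at most $\lceil1/(2\omega)\rceil\le\lfloor1/\omega\rfloor$ items, so they fit.

In each mode, the admission probability of a set of at most $t$ items depends only on their values and weights. Overall, $p(x)=1/J$ for $x>d$, $p(d)=\pi/J$, and $p(x)=0$ for $x<d$. The algorithm therefore satisfies $t$-TIF, and it is $4J\lambda$-competitive by Lemma 2.1. ∎

**Proof of Theorem 4.6.** The lower bound $\lambda$ was shown in §C.3. For the upper bound, fix $\delta\in(0,1]$ and suppose $A_\delta t\epsilon<1$. Use the $b$-plan with $b=(1-A_\delta t\epsilon)/(1+\delta)$. Admit all densities above $d$, reject those below $d$, and apply Lemma 4.5 at density $d$ with $\pi=q$ and $\omega=\epsilon$.

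The load is at most $(1+\delta)b+A_\delta t\epsilon=1$. The decisions are $t$-wise independent with $p(x)=y_x$, so the algorithm satisfies $t$-TIF. By Lemma 2.1, its ratio is at most $\lambda(1+\delta)/(1-A_\delta t\epsilon)$. Let $t\epsilon\to0$ and then $\delta\to0$. ∎
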